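# Limits of Consistent Causal Inference in Additive Noise Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which properties of a causal graph can be estimated consistently under the Additive Noise Model. Identifiability is not enough. For identifiable models with smooth mechanisms and smooth positive noise densities, a property can be learned if and only if it is a function of the ancestral relation. Thus one can learn which variables cause which, but no procedure can always decide, even in the limit, whether a cause that acts through a mediator also acts directly. A mild uniform continuity condition on either the mechanisms or the noise makes the whole graph learnable, without tail, moment or faithfulness assumptions. We also give the exact answer for measurable mechanisms, where consistency fails even with Gaussian noise.

## 1 Introduction

The Additive Noise Model (ANM) expresses each observed variable as a function of its direct causes plus independent noise. Its appeal is that the joint distribution typically determines the whole causal graph. This was shown for linear mechanisms by Shimizu et al. (2006), for nonlinear pairs by Hoyer et al. (2009) and Zhang and Hyvärinen (2009), and for networks by Peters et al. (2014). Ni (2026) surveys the subject.

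A scientist has only a sample, so the next question is whether an identifiable graph can be learned. Kpotufe et al. (2014) proved consistency for two variables, assuming a bounded Lipschitz mechanism and Lipschitz densities with polynomial tails. They left networks open and expected that the main task would be to extend the tail conditions. Mooij et al. (2016) proved consistency of a second bivariate method. For networks, Peters et al. (2014) assume an independence oracle. Results from samples restrict the model, for instance to additive mechanisms (Bühlmann et al., 2014), to prespecified smoothness classes (Nowzohour and Bühlmann, 2016), or to equal noise variances (Gao et al., 2020).

We give necessary and sufficient conditions for networks. Each entry of the following table is a class of *identifiable* models, and shows the most that can be learned consistently on that class.

| Mechanisms | Regular noise | Arbitrary noise |
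|---|---|---|
| Uniformly Hölder | whole graph | whole graph |
| Hölder on some ball | whole graph | ancestral relation |
| Measurable | inheritance class | roots and connected components |

The terms are defined in Section 2. The regularity assumptions of Kpotufe et al. fall in the top left entry. The usual assumptions of identifiability theory, namely smooth mechanisms and smooth positive densities, give exactly the ancestral relation. For two variables all six answers coincide, so the obstructions first appear with three.

### 1.1 Inference Methods for Additive Noise Networks

Many methods follow the same outline:

> Find an order in which each variable is a function of its predecessors plus independent noise. Then discard every predecessor whose estimated influence is below a threshold $\tau_n$.

Our procedures also follow it. The first step succeeds on every identifiable model. All the distinctions in the table come from the second step.

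### 1.2 From Pairs to Networks: Main Difficulties

Choosing an order only requires comparing scores, so consistent estimates of the scores suffice. Discarding an edge requires deciding that a quantity is exactly zero. The threshold must tend to zero and yet exceed the estimation error, and regression can converge arbitrarily slowly, even for smooth functions on $\mathbb R$.

We overcome this by showing that, under the ANM, *the data reveal the global regression error*. The noise law is the same everywhere, so its spread can be measured on any small region where the mechanism is continuous enough. The excess spread of the residuals then bounds the error on the whole space.

Two obstructions remain. A variable can pass on the value of its parent in its low-order digits, which imitates a direct edge. Also, two irregular functions of a shared parent can imitate a hidden confounder. Our main theorem says that there are no others.

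Several ingredients have precedents. Hiding information in digits is the idea behind the hardness theorem of Shah and Peters (2020) for conditional independence testing; Boeken et al. (2026) treat consistency for that problem. Those results concern unrestricted distributions, whereas both of our hypotheses must be identifiable ANMs. Imitating noise by random functions is standard in semiparametric lower bounds (Robins et al., 2009). Our diagonal argument is of the kind used by Dembo and Peres (1994) and Devroye et al. (1996, Ch. 7). In causal inference, Robins et al. (2003) ruled out uniform consistency, and Kelly and Mayo-Wilson (2010) showed that consistent methods can be forced to change their answer many times. Here even pointwise consistency fails.

## 2 Preliminaries

### 2.1 Setup and Notation

Let $X=(X_1,\dots,X_d)$ have law $P$, and let $P_n$ be the empirical law of $n$ independent copies. Graphs are directed acyclic graphs on $[d]=\{1,\dots,d\}$. The parents of $k$ are $\mathrm{pa}(k)$, and a *root* is a node without parents. We write $\mu_{k|S}(x)$ for the law of $X_k$ given $X_S=x_S$, and $\|\cdot\|$ for the total variation norm, which is the $L_1$ norm for densities.

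**Definition 1.** We write $P\in\mathrm{ANM}(G)$ if
$$X_k=f_k(X_{\mathrm{pa}(k)})+\eta_k,\qquad k\in[d],$$
with Borel functions $f_k$ and independent noises $\eta_k$. The law $P$ is *identifiable with graph $G=G(P)$* if $P\in\mathrm{ANM}(H)$ holds exactly for the graphs $H\supseteq G$.

**Definition 2.** A *feature* is any function $\phi$ of the graph. It is *learnable* on a class of identifiable laws if some estimator, possibly randomized, equals $\phi(G(P))$ with probability tending to one, for every $P$ in the class.

**Definition 3.** In the following conditions $C<\infty$ and $\gamma\in(0,1]$ are unknown and may depend on $P$.

- The noise is *regular* if each $\eta_k$ has a density $b_k$ with $\|b_k(\cdot-u)-b_k\|\le C|u|^\gamma$ for all $u$.
- The mechanisms are *uniformly Hölder* if $|f_k(x)-f_k(x')|\le C|x-x'|^\gamma$ whenever $|x-x'|\le1$.
- They are *Hölder on some ball* if each $f_k$ satisfies this inequality on some unknown open ball of positive probability.

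Every density of bounded variation is regular. So is a Lipschitz density that is $O(|t|^{-a})$ with $a>1$: splitting the integral at $|t|=|u|^{-1/a}$ gives $\gamma=1-1/a$. Arbitrary noise need not have a density.

Since moments may not exist, we define the *location* $\ell(\mu)$ of a law as the unique root of $t\mapsto\int\arctan(y-t)\,d\mu(y)$. It commutes with translations and is weakly continuous. When convenient we shift the noises to have location zero.

Two facts will be used repeatedly. If $P$ is identifiable, $1,\dots,d$ is a topological order of $G(P)$, and $S\subseteq[k-1]$, then
$$X_k\perp X_{[k-1]}\mid X_S\iff f_k\text{ is a.s. a function of }X_S\iff \mathrm{pa}(k)\subseteq S.\tag{1}$$
The first equivalence holds because $f_k=\ell(\mu_{k|[k-1]})$, and the second is identifiability. Next, if $P$ and $Q$ have successive conditional densities $p_k$ and $q_k$, replacing one factor at a time gives
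$$\|P-Q\|\le\sum_k\mathbb E_P\big\|p_k(\cdot\mid X_{[k-1]})-q_k(\cdot\mid X_{[k-1]})\big\|.\tag{2}$$

### 2.2 Two Moves on Graphs

**Definition 4.** A *shortcut* adds the edge $i\to k$ to a graph containing $i\to j\to k$. An *inheritance* applies to distinct nodes $j,k$ with a common parent, where $k$ is not an ancestor of $j$. It makes $j$ and all parents of $j$ into parents of $k$. The *inheritance class* of $G$ consists of the graphs reachable from $G$ by inheritances and their inverses.

Inheritance adds the edges that would be needed to absorb a hidden confounder of $j$ and $k$, as in the factorization of Tian and Pearl (2002).

**Lemma 1.** Allow moves in both directions.

(i) Two graphs are connected by shortcuts if and only if they have the same ancestral relation.

(ii) They are connected by moves of both kinds if and only if they have the same roots and connected components.

(iii) A graph is alone in its inheritance class if and only if no node has two children.

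The proof is in the appendix.

## 3 Causal Inference Procedures

### 3.1 Main Intuition

For a random variable $Z$ with independent copy $Z'$ and characteristic function $\varphi_Z$, set
$$\Gamma(Z)=\mathbb E\,e^{-(Z-Z')^2/2}=\int|\varphi_Z(t)|^2w(t)\,dt,$$
where $w$ is the standard normal density. We also apply $\Gamma$ to laws. It is the criterion of minimum error entropy regression; see Fan et al. (2016) for inequalities like the next one.

**Lemma 2.** For each $\eta$ there is a constant $C$ such that, for every $\Delta$ independent of $\eta$, we have $\Gamma(\eta+\Delta)\le\Gamma(\eta)$ and, for some $a\in\mathbb R$,
$$\mathbb E\min(1,|\Delta-a|)\le C\big(\Gamma(\eta)-\Gamma(\eta+\Delta)\big)^{1/2}.$$

*Proof.* Choose $t_0>0$ with $|\varphi_\eta|\ge1/2$ on $[-t_0,t_0]$. Then
$$\Gamma(\eta)-\Gamma(\eta+\Delta)=\int|\varphi_\eta|^2(1-|\varphi_\Delta|^2)w\ge c\int_{-t_0}^{t_0}\mathbb E\big[1-\cos t(\Delta-\Delta')\big]dt\ge c'\,\mathbb E\min(1,|\Delta-\Delta'|^2).$$
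Fix a suitable value $\Delta'=a$ and apply Jensen's inequality. ∎

We apply this with $\Delta$ equal to the regression error. The residuals estimate $\Gamma(\eta+\Delta)$. The most concentrated conditional law on a fine grid estimates $\Gamma(\eta)$.

### 3.2 Meta-Algorithm

**Grid.** Let $h=2^{-\lfloor(\log_2n)/(16d)\rfloor}$. Cut $[-1/h,1/h)$ into half-open intervals of length $h$, and let the rest of $\mathbb R$ be one more piece. The *cells* of $\mathbb R^S$ are products of pieces; there are $O(n^{1/8})$ of them. Bounded cells are *inner*. For $S=\emptyset$ there is one cell, which is inner. A cell is *heavy* if its empirical mass is at least $n^{-1/5}$. Let $\hat\mu_{k|S}(s)$ be the empirical law of $X_k$ among observations with $X_S$ in the cell $s$, defined arbitrarily on empty cells.

**Order.** Let $D(\mu,\nu)$ be the infimum of the Lévy distance between $\mu$ and the translates of $\nu$. This is a bounded, weakly continuous pseudometric. By tightness it vanishes only when $\mu$ is a translate of $\nu$. Put
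$$\theta_n(k,S)=\sum_{s,s'}P_n(s)P_n(s')\,D\big(\hat\mu_{k|S}(s),\hat\mu_{k|S}(s')\big).$$
Choose an order minimizing $\sum_k\theta_n(k,\text{predecessors of }k)$, and relabel it $1,\dots,d$.

**Regression and threshold.** On each cell $s$ of $\mathbb R^{[k-1]}$ let $\hat f_k=\ell(\hat\mu_{k|[k-1]}(s))$. Let $R_k=X_k-\hat f_k$, with empirical law $\hat\nu_k$. Define
$$r_n=h+\sum_k\Big|\max_{s\text{ heavy}}\Gamma\big(\hat\mu_{k|[k-1]}(s)\big)-\Gamma(\hat\nu_k)\Big|,\qquad \tau(r)=\frac1{\log(2+1/r)},$$
where an empty maximum is zero.

**Statistics.** With $\mathbb E_n$ and $\mathrm{Cov}_n$ computed under $P_n$, let
$$T_n(A,B\mid S)=\sum_{a,b}\sum_{s\text{ inner}}\Big|P_n(a,b,s)-\frac{P_n(a,s)P_n(b,s)}{P_n(s)}\Big|,$$
$$V_n(k,S)=\inf_g\ \mathbb E_n\big[\min(1,|\hat f_k-g(X_S)|)\,\mathbf 1\{X_S\text{ is in an inner cell}\}\big],$$
$$J_n(j,B)=\sup_{u,y}\big|\mathrm{Cov}_n\big(\arctan(R_j-u),\mathbf 1\{X_B\le y\}\big)\big|.$$
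Here $a,b,s$ range over cells for the disjoint sets $A,B,S$, we set $0/0=0$, and $g$ ranges over functions constant on cells. The statistic $T_n$ is due to Györfi and Walk (2012). Binned tests under known smoothness are analyzed by Neykov et al. (2021).

**Decision.** Use one of the following rules.

- **(A)** Keep $j\to k$, for $j<k$, if $T_n(\{j\},\{k\}\mid[k-1]\setminus\{j\})>\tau(r_n)$.
- **(A′)** Keep $j\to k$, for $j<k$, if $V_n(k,[k-1]\setminus\{j\})>\tau(r_n)$.
- **(B)** Treat $k=1,\dots,d$ in turn. For $j<k$, let $B_j$ be the nodes of $[k-1]\setminus\{j\}$ not declared descendants of $j$. If $J_n(j,B_j\cup\{k\})>\tau(r_n)$, declare $j$ and its ancestors to be ancestors of $k$.
- **(C)** Treat $k=1,\dots,d$ in turn, using the graph already built on $[k-1]$. Call $S\subseteq[k-1]$ *closed* if every $l<k$ with a parent in $S$ belongs to $S$ together with all its parents. Let $S_0$ be the members of $S$ with no parent in $S$, let $S_1=S\setminus S_0$, and let $U=[k-1]\setminus S$. Accept a closed $S$ if $T_n(U,S_1\cup\{k\}\mid S_0)\le\tau(h)$. The parent set of $k$ is the intersection of the accepted sets.
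- **(D)** Declare $k$ a root if $T_n(\{k\},[k-1]\mid\emptyset)\le\tau(h)$. Declare $A$ a union of components if $T_n(A,[d]\setminus A\mid\emptyset)\le\tau(h)$.

Every step uses the same sample, and none uses the constants in Definition 3.

## 4 Technical Overview of Results

**Theorem 1 (Learnable features).** Consider all identifiable laws on $d$ variables that satisfy the stated conditions.

(a) If the mechanisms are uniformly Hölder, every feature is learnable. The same holds if they are Hölder on some ball and the noise is regular.

(b) If the mechanisms are Hölder on some ball, a feature is learnable if and only if it is a function of the ancestral relation.

(c) If the noise is regular, a feature is learnable if and only if it is constant on inheritance classes.

(d) With no conditions, a feature is learnable if and only if it is a function of the roots and connected components.

The negative statements already hold on much smaller classes. Call a model *smooth* if its mechanisms are bounded and $C^\infty$, and its noises are sub-Gaussian with positive $C^\infty$ densities. Call it *Gaussian* if its noises are nondegenerate Gaussian and its mechanisms are square integrable under $P$. Then (b) holds verbatim for smooth identifiable models, and (c) for Gaussian identifiable models. They therefore also hold for all intermediate classes.

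For example, take the chain $1\to2\to3$, the fork $2\leftarrow1\to3$, and the triangle formed by their union. On smooth models the triangle can be told from the fork but not from the chain. On Gaussian models it can be told from the chain but not from the fork. In neither case is even the Markov equivalence class learnable. By Lemma 1(iii), the question "is the graph equal to $G$?" can be answered consistently on Gaussian models exactly when no node of $G$ has two children.

Section 5.1 proves the positive statements. Section 5.2 proves that no procedure can always detect a single move.

## 5 Analysis

### 5.1 Consistency of the Meta-Algorithm

**Theorem 2.** Let $P$ be identifiable with graph $G$. Almost surely, for all large $n$:

- rule (A) returns $G$ if the mechanisms are Hölder on some ball and the noise is regular;
- rule (A′) returns $G$ if the mechanisms are uniformly Hölder;
- rule (B) returns the ancestral relation of $G$ if the mechanisms are Hölder on some ball;
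- rule (C) returns a member of the inheritance class of $G$ if the noise is regular;
- rule (D) returns the roots and components of $G$.

By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Ch. 12) and the Borel–Cantelli lemma, almost surely
$$\sup_{\text{boxes }E}|P_n(E)-P(E)|\le n^{-2/5}\quad\text{for all large }n,\tag{3}$$
where a box is any product of intervals. Fix a sample sequence with this property. From now on fitted functions are deterministic, and expectations refer to a fresh draw from $P$. Positive constants $C,c$ may depend on $P$ and change from line to line.

Each cell is a union of at most $2^d$ boxes. So (3) has three consequences:

- Errors of the form (3), summed over all cells, are $O(n^{-1/5})$.
- The cells that are not heavy have total mass $o(1)$.
- On heavy cells, $\hat\mu_{k|S}(s)$ is uniformly within $O(n^{-1/5})$, in Kolmogorov distance, of the law of $X_k$ given $X_S\in s$.

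The partitions are nested and generate the Borel sets. Martingale convergence, applied to conditional distribution functions at rational points, therefore gives
$$\hat\mu_{k|S}(\text{cell of }X_S)\to\mu_{k|S}(X)\quad\text{in Lévy distance, in }P\text{-probability}.\tag{4}$$

**Lemma 3 (Order).** The selected order is eventually a topological order of $G$.

*Proof.* By (4), $\theta_n(k,S)\to\mathbb E\,D(\mu_{k|S}(X),\mu_{k|S}(X'))$, with $X'$ an independent copy of $X$. The limit is zero exactly when the conditional laws are almost surely translates of one law, that is, when $X_k-\ell(\mu_{k|S}(X))$ is independent of $X_S$. So an order has limiting score zero exactly when $P$ is an ANM for the complete graph with that order. By identifiability, these are the topological orders of $G$. ∎

There are finitely many orders, so it suffices to analyze the rules for one fixed topological order $1,\dots,d$. By (4), $\hat f_k\to f_k$ in probability.

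**Lemma 4 (Observable regression error).** If the mechanisms are Hölder on some ball, then $r_n\to0$, and there are numbers $a_{k,n}$ with
$$\mathbb E\min(1,|f_k-\hat f_k-a_{k,n}|)\le Cr_n^c.\tag{5}$$

*Proof.* The kernel $e^{-u^2/2}$ has bounded variation, so $\Gamma$ is Lipschitz in Kolmogorov distance. On each cell, $R_k$ is $X_k$ minus a constant. Hence
$$\Gamma(\hat\nu_k)=\Gamma(R_k)+O(n^{-1/5}).$$

Given any cell of $X_{[k-1]}$, the variable $X_k$ is $\eta_k$ plus an independent term. Its conditional value of $\Gamma$ is thus at most $\Gamma(\eta_k)$. For the reverse bound, choose a compact set of positive probability in $\mathbb R^{[k-1]}$ whose parent coordinates lie in the Hölder ball. For large $n$ it meets a heavy cell, and $f_k$ varies by $O(h^\gamma)$ on that cell. The kernel is Lipschitz, so there the conditional value is at least $\Gamma(\eta_k)-O(h^\gamma)$. Consequently
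$$\max_{s\text{ heavy}}\Gamma\big(\hat\mu_{k|[k-1]}(s)\big)=\Gamma(\eta_k)+O(h^\gamma+n^{-1/5}).$$

Since $R_k\to\eta_k$ in probability, these two estimates give $r_n\to0$. Since $r_n\ge h\ge n^{-1/(16d)}$, they also give $\Gamma(\eta_k)-\Gamma(R_k)\le Cr_n^c$. Apply Lemma 2 with $\Delta=f_k-\hat f_k$. ∎

Next, fix $A,B,S$ and write $T(Q)$ for $T_n(A,B\mid S)$ with a law $Q$ in place of $P_n$. *Lattice cubes* are the cubes of side $h$ that extend the inner cells to the whole space.

**Lemma 5 (Conditional independence).**

(i) $|T(Q)-T(Q')|\le4\|Q-Q'\|$, and $T_n=T(P)+O(n^{-1/5})$.

(ii) If $X_A\not\perp X_B\mid X_S$, then $\liminf T_n>0$.

(iii) If $X_A\perp X_B\mid X_S$, these variables have joint density $p$, and $q$ is a density constant on lattice cubes, then $T(P)\le8\|p-q\|$.

*Proof.* For a density or mass function $q$, put $\Psi q=q(a,s)q(b\mid s)$. Then
$$\|\Psi q-\Psi q'\|\le\|q-q'\|+\int q'(s)\,|q(b\mid s)-q'(b\mid s)|\le3\|q-q'\|.$$
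Applied to cell masses, this proves (i).

For (ii), finite unions of cells form a generating algebra. So there are such unions $E,F$ with
$$\mathbb E\big|\mathrm{Cov}(\mathbf 1_E(X_A),\mathbf 1_F(X_B)\mid X_S)\big|>0.$$
For large $n$, $T(P)$ dominates the same expression with conditioning on the cell of $X_S$, restricted to inner cells. Martingale convergence finishes the argument.

For (iii), $\Psi$ commutes with passing from $q$ to its masses on cells with $s$ inner. Since $\Psi p=p$, we get $T(q)\le\|q-\Psi q\|\le4\|p-q\|$. Now use (i). ∎

#### Proof of Theorem 2

As $r\to0$ we have $\tau(r)\to0$ and $r^c/\tau(r)\to0$. A test with threshold $\tau(r)$ is therefore eventually correct if its statistic is $O(r^c)$ under the null and bounded away from zero otherwise. Note also that averaging any translate of a regular density over lattice intervals changes it by $O(h^\gamma)$ in norm.

*Rule (A).* By (1), the edge $j\to k$ is absent exactly when the tested conditional independence holds. For $l\le k$, let $q_l(\cdot\mid x_{[l-1]})$ be the average of $b_l(\cdot-\hat f_l(x)-a_{l,n})$ over lattice intervals. The density $q=\prod_{l\le k}q_l$ is constant on lattice cubes. By (2), (5), regularity and Jensen's inequality, it is within $Cr_n^c$ of the density of $X_{[k]}$. Lemma 5 gives both required bounds.

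*Rule (A′).* Replacing $\mathbb E_n$ by $\mathbb E$ changes $V_n(k,S)$ by $O(n^{-1/5})$. If $\mathrm{pa}(k)\subseteq S$, take $g$ on each inner cell to be the value of $f_k-a_{k,n}$ at its center. Then (5) gives $V_n\le Cr_n^c$. Otherwise
$$\liminf V_n\ge\inf_{g\text{ Borel}}\mathbb E\min(1,|f_k-g(X_S)|)>0,$$
by (1) and because functions of $X_S$ are closed under convergence in probability.

*Rule (B).* Let $J$ be the population version of $J_n(j,B)$ with $\eta_j$ in place of $R_j$. Since $\arctan$ is bounded and monotone, (3) applied cell by cell bounds the sampling error by $O(n^{-1/5})$. Since it is also Lipschitz, and the supremum over $u$ absorbs $a_{j,n}$, (5) gives $|J_n-J|\le Cr_n^c$.

Moreover, $J=0$ exactly when $\eta_j\perp X_B$. Indeed, if $J=0$, differentiating in $u$ shows that the signed measure
$$P(\eta_j\in\cdot\,,X_B\le y)-P(\eta_j\in\cdot)\,P(X_B\le y)$$
has zero convolution with the Cauchy density, and hence is zero. So all the tests are eventually correct.

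Assume inductively that the ancestral relation on $[k-1]$ is correct. If $j$ is not an ancestor of $k$, then $X_{B_j\cup\{k\}}$ is a function of noises other than $\eta_j$, and $j$ is not selected. Now let $j$ be a parent of $k$ that is not an ancestor of another parent, so that $\mathrm{pa}(k)\subseteq B_j\cup\{j\}$. Suppose $\eta_j\perp X_{B_j\cup\{k\}}$. As $\mathrm{pa}(j)\subseteq B_j$, we get $X_k\perp X_j\mid X_{B_j}$, and hence $X_k\perp X_{[k-1]}\mid X_{B_j}$. This contradicts (1), so $j$ is selected. Every ancestor of $k$ is such a parent or an ancestor of one, which completes the induction.

*Rule (C).* Assume inductively that the parent sets of $1,\dots,k-1$ were obtained from those of $G$ by inheritances respecting the order. Let $S$ be closed. Nodes of $U\cup S_0$ have all their parents in $U$, and nodes of $S_1$ have all their parents in $S$. Therefore
$$X_{S_0}=F(X_U)+\eta_{S_0},\qquad\eta_{S_0}\perp X_U,$$
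for some $F$, and $X_{S_1}$ is a function of $X_{S_0}$ and $\eta_{S_1}$. Together with (1), this shows that
$$\mathrm{pa}(k)\subseteq S\iff X_U\perp X_{S_1\cup\{k\}}\mid X_{S_0}.$$
If these conditions fail, $S$ is eventually rejected by Lemma 5(ii).

If they hold, the joint law has the form $P(dx_U)\,b(z-F(x_U))\,dz\,M(z,dy)$, where $b$ is the density of $\eta_{S_0}$ and $M$ is a Markov kernel. Average the middle factor over lattice cubes in $z$. The resulting law $Q$ is within $O(h^\gamma)$ of the original. Under $Q$, given its cube, $z$ is uniform and independent of $x_U$. Thus $T(Q)=0$, and $S$ is eventually accepted by Lemma 5(i).

Intersections of closed sets are closed, so the rule selects the smallest closed set containing $\mathrm{pa}(k)$. This set is reached by repeatedly adding a node $l<k$ that shares a parent with $k$, together with the parents of $l$. Each addition is an inheritance.

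*Rule (D).* With nothing to condition on, $T(P)=0$ under independence, so Lemma 5 makes the tests eventually correct. By (1), $k$ is a root exactly when $X_k\perp X_{[k-1]}$. If no edge joins $A$ to its complement, the two blocks are independent. Conversely, if they are independent, (1) places the parents of each node in its own block. ∎

### 5.2 Impossibility of Consistent Inference

A *test* $t_n$ is a measurable function of the sample with values in $[0,1]$.

**Theorem 3.** Let $G'\ne G$ be obtained from $G$ by a shortcut. Suppose $\mathbb E_Qt_n\to1$ for every smooth identifiable $Q$ with graph $G'$. Then some smooth identifiable $P$ with graph $G$ satisfies
$$\limsup_n\mathbb E_Pt_n=1.$$
The same holds with "inheritance" in place of "shortcut" and "Gaussian" in place of "smooth".

The tests may depend on $G$ and $G'$, so knowing a causal order does not help. The next lemma, proved in the appendix, keeps our constructions identifiable.

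**Lemma 6.**

(i) If $P$ is identifiable with graph $G$, it has a total variation neighborhood in which $Q\in\mathrm{ANM}(H)$ implies $H\supseteq G$.

(ii) Give each root of $G$ the mechanism $0$, and each other node a nonzero, compactly supported $C^\infty$ mechanism. With standard Gaussian noises, the resulting law $P_0$ is identifiable with graph $G$.

The next two lemmas each produce one error of the test by a small change of the model. Each assumes the corresponding hypothesis on $t_n$.

**Lemma 7 (Imitating a shortcut).** Let the shortcut be along $i\to j\to k$. Let $P$ be smooth and identifiable with graph $G$, with $f_j=0$ whenever $x_i$ is large. Put $K=1+\sup|f_j|$ and fix $\alpha\in(0,1)$. For every large $L$, there are arbitrarily large $n$ and smooth $P'\in\mathrm{ANM}(G)$ with
$$\|P'-P\|\le\alpha,\qquad\mathbb E_{P'}t_n\ge1-\alpha.\tag{6}$$
The model $P'$ differs from $P$ only in three ways:

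- $f_j$ changes by at most $\alpha$, and only where $x_i\in[L,L+1]$;
- $f_k$ changes by at most $\alpha$, and only where $x_j\in[L,L+1]$;
- $b_j$ changes only on $[L-K-2,L+K+3]$.

*Proof.* Write $\omega_l(u)=\sup_{|v|\le u}\|b_l(\cdot-v)-b_l\|$. This is at most $2$ and tends to zero with $u$. Let $\psi$ and $\chi$ be smooth functions with values in $[0,1]$. Take $\psi$ nonzero and supported in $[L,L+1]$. Take $\chi=1$ on $[L-K,L+K+1]$, supported within distance $1$ of that interval. For large $L$ we have $f_j=0$ when $x_i\ge L$, and $m=\int\chi b_j\le\alpha/8$.

*The alternative.* Let $Q$ be $P$ with $f_k$ replaced by $f_k+\varepsilon\psi(x_i)\psi(x_j)$. Choose $\varepsilon\in(0,\alpha/2)$ so small that $\omega_k(2\varepsilon)\le\alpha/4$ and $Q$ lies in the neighborhood of Lemma 6(i).

If $Q\in\mathrm{ANM}(H)$, then $H\supseteq G$, so a topological order of $H$ is also one of $G'$. The location of $X_k$ given its predecessors depends on $x_i$, and $Q$ has a positive density. Hence $H$ contains $i\to k$, and $Q$ is identifiable with graph $G'$. Fix any large $n$ with $\mathbb E_Qt_n\ge1-\alpha/16$, and then an integer $M$ with $n^2/M\le\alpha/16$.

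*The imitation.* Draw $z_1,\dots,z_M$ independently from the density $\chi b_j/m$. Let $V$ have a smooth density supported in $[-1,1]$. For small $\delta>0$, let $\kappa_\delta$ be the density of $\delta^2V$. Fix a smooth $g$ supported in $[-1,2]$, with $|g|\le2$ and $g(t)=t$ on $[0,1]$. Define $P_z$ by
$$b_j'=(1-\delta)\Big[(1-\chi)b_j+\frac mM\sum_{l=1}^M\kappa_\delta(\cdot-z_l)\Big]+\delta b_j,$$
$$f_j'=f_j+\delta\psi(x_i),\qquad f_k'=f_k+\varepsilon\psi(x_j)g_z(x_j),\qquad g_z(x)=\sum_{l=1}^Mg\Big(\frac{x-z_l}\delta\Big).$$
This is a smooth model on $G$. Node $j$ writes $\psi(x_i)$ as an offset from one of the points $z_l$, and node $k$ reads the offset. Let $Q_z$ be the same model with $g_z(x_j)$ replaced by $\psi(x_i)$.

We first compare $Q_z$ with $Q$. In a sample of size $n$, some index $l$ is used twice with probability at most $n^2/M$. Replace each repeated $z_l$ by a fresh draw. After averaging over $z$, the noises of node $j$ are then independent with density
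$$(1-\delta)\big[(1-\chi)b_j+(\chi b_j)*\kappa_\delta\big]+\delta b_j,$$
which tends to $b_j$ in norm as $\delta\to0$. The mechanisms of $Q_z$ do not depend on $z$. So (2) gives
$$\liminf_{\delta\to0}\mathbb E_z\mathbb E_{Q_z}t_n\ge1-\alpha/8.$$

We next compare $P_z$ with $Q_z$. If $\psi(X_j)\ne0$, then $\chi(\eta_j)=1$, so the noise did not come from the component $(1-\chi)b_j$. Put $F=f_j(X_{\mathrm{pa}(j)})$. The law of $(F,X_i)$ does not depend on $z$ or $\delta$. By (2),
$$\|P_z-Q_z\|\le2\delta+\frac1M\sum_l\mathbb E\,\omega_k\Big(\varepsilon\big|g_z(z_l+F+\delta\psi(X_i)+\delta^2V)-\psi(X_i)\big|\Big).$$
If $F=0$, then for small $\delta$ the value of $g_z$ here is $g(\psi(X_i)+\delta V)$, which tends to $\psi(X_i)$. If $F\ne0$, then $\psi(X_i)=0$. In that case $z_l+F$ is almost surely none of $z_1,\dots,z_M$, so the value of $g_z$ is eventually zero. Bounded convergence gives $\mathbb E_z\|P_z-Q_z\|\to0$.

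For small $\delta$ we thus have $\mathbb E_z\mathbb E_{P_z}t_n\ge1-\alpha/4$. By Markov's inequality, $\mathbb E_{P_z}t_n\ge1-\alpha$ with probability at least $3/4$. With probability tending to one, the $z_l$ are more than $3\delta$ apart, and then $|g_z|\le2$. Choose $z$ with both properties and set $P'=P_z$. Finally, (2) gives
$$\|P'-P\|\le2m+\omega_j(\delta)+\omega_k(2\varepsilon)\le\alpha$$
for small $\delta$. ∎

**Lemma 8 (Imitating an inheritance).** Let the inheritance be from $j$ to $k$, with common parent $i$. Let $P$ be identifiable with graph $G$, with bounded mechanisms and standard Gaussian noises. For each $\alpha\in(0,1)$, there are arbitrarily large $n$ and $P'\in\mathrm{ANM}(G)$ satisfying (6). The model $P'$ is obtained by adding to $f_j$ and $f_k$ bounded functions of $x_i$ with $L_2(P)$ norm at most $\alpha$.

*Proof. The alternative.* Fix a smooth, strictly increasing $\vartheta:\mathbb R\to(0,1)$ and a small $\varepsilon>0$. Put $u=\sqrt{1+\varepsilon^2}\cos\vartheta$ and $v=\sin\vartheta$. Let $W=(W_1,W_2)$ be an independent standard Gaussian vector. Define $Q$ by replacing $\eta_j$ and $\eta_k$ with
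$$Z_j=\eta_j+\varepsilon W_1,\qquad Z_k=\eta_k+\varepsilon\big(u(X_i)W_1+v(X_i)W_2\big).\tag{7}$$
Let $\rho=\varepsilon^2u/(1+\varepsilon^2)$. The other noises determine $X_i$. Given those noises, a covariance calculation shows that $Z_j$ and $Z^*=Z_k-\rho(X_i)Z_j$ are independent $N(0,1+\varepsilon^2)$ variables. Therefore $Q$ is a Gaussian model on $G'$, with
$$X_k=f_k(X_{\mathrm{pa}(k)})+\rho(X_i)\big(X_j-f_j(X_{\mathrm{pa}(j)})\big)+Z^*,\tag{8}$$
where parents refer to $G$.

We check identifiability. Suppose $Q\in\mathrm{ANM}(H)$. For small $\varepsilon$, (2) and Lemma 6(i) give $H\supseteq G$. Take a topological order of $H$. If $k$ preceded $j$, the predecessors of $k$ would be functions of the other noises and would include $\mathrm{pa}(k)$. Given them, $X_k$ would have the nonconstant variance $(1+\varepsilon^2)(1+\rho(X_i)^2)$, which is impossible in an ANM.

So $j$ precedes $k$, and the order is topological for $G'$. The mechanism in (8) depends on every newly added parent, because $\rho>0$, the joint density is positive, and $f_j$ depends on all its arguments. Hence $H\supseteq G'$. Choose $n$ and $M$ as in Lemma 7.

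*The imitation.* Cut $\mathbb R$ into $M$ intervals of equal probability for $X_i$. Let $W(\cdot)$ be constant on each interval, with independent standard Gaussian values in $\mathbb R^2$. Substitute $W(X_i)$ for $W$ in (7). For each realization the added terms are bounded functions of $x_i$. Absorbing them into $f_j$ and $f_k$ gives $P_W\in\mathrm{ANM}(G)$ with the original noises.

Two of $n$ observations share an interval with probability at most $n^2/M$. Replacing repeated values of $W$ by fresh ones produces, after averaging, a sample from $Q$. So $\mathbb E_W\mathbb E_{P_W}t_n\ge1-\alpha/8$. Also $\mathbb E_W\mathbb E|W(X_i)|^2=2$. By Markov's inequality, some realization has both $\mathbb E_{P_W}t_n\ge1-\alpha$ and $\mathbb E|W(X_i)|^2\le4$. Its added terms have $L_2$ norm $O(\varepsilon)$, and $\|P_W-P\|=O(\varepsilon)$ by (2). The implied constants are absolute, so a small initial choice of $\varepsilon$ suffices. ∎

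#### Proof of Theorem 3

Start from $P_0$ in Lemma 6(ii). Let $r\le1$ be the radius of a ball around it as in Lemma 6(i), and put $n_0=1$. At stage $m$, apply Lemma 7 or Lemma 8 to $P_{m-1}$ with
$$\alpha_m=r\,2^{-m-1}/n_{m-1}.$$
This gives $P_m$ and $n_m>n_{m-1}$. All stages stay within $r/2$ of $P_0$, so they are identifiable with graph $G$, and the other hypotheses of the lemmas are preserved. The laws converge in total variation to some $P$, with $\|P-P_m\|\le2^{-m}/n_m$. Hence
$$\mathbb E_Pt_{n_m}\ge1-\alpha_m-2^{-m}\to1.$$
It remains to check that $P$ is a model of the required kind on $G$. It is then identifiable by Lemma 6(i).

For a shortcut, the mechanisms converge uniformly, so $K$ stays bounded. Let $L$ grow fast enough that the intervals on which $b_j$ changes are disjoint. Only finitely many changes meet any compact set. The limiting mechanisms are therefore bounded and $C^\infty$, and the limiting $b_j$ is positive and $C^\infty$. Mass moves only within disjoint intervals of bounded length, so $b_j$ is a sub-Gaussian probability density and the convergence holds in $L_1$. By (2), the limiting model has law $P$.

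For an inheritance, the law of $X_i$ never changes, and the added functions are summable in $L_2$. By (2), $P$ is the Gaussian model with the limiting mechanisms. ∎

The failure is not confined to isolated examples.

**Corollary 1.** In the shortcut case of Theorem 3, consider the identifiable laws with graph $G$ that have a density, with the total variation metric. Then $\limsup_n\mathbb E_Pt_n=1$ on a dense $G_\delta$ subset of this space.

*Proof.* The appendix shows that $\mathrm{ANM}(G)$ is closed. By Lemma 6(i), the space is thus open in a complete metric space. By (2), the models whose non-root mechanisms are compactly supported and $C^\infty$, and whose noises are finite Gaussian mixtures, are dense in it. So Lemma 7 shows that each open set
$$\{P:\mathbb E_Pt_n>1-1/m\text{ for some }n\ge m\}$$
is dense. Apply Baire's theorem. ∎

#### Proof of Theorem 1

Theorem 2 gives all the positive statements. Conversely, suppose $\phi$ is learnable and $G'$ arises from $G$ by one move, with $\phi(G')\ne\phi(G)$. Let $t_n$ be the probability, given the sample, that the estimator returns $\phi(G')$. Within the class, its expectation tends to one on laws with graph $G'$, and to zero on laws with graph $G$.

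Theorem 3 rules this out for shortcuts whenever the class contains the smooth identifiable models. It rules it out for inheritances whenever the class contains the Gaussian identifiable models. Lemma 1 now gives (b), (c) and (d). ∎

## 6 Final Remarks

Consistent inference extends to networks under much weaker conditions than those of Kpotufe et al. (2014), though our procedure differs from their comparison of entropies. Light tails are neither necessary nor sufficient: Theorem 2 assumes none, and the smooth counterexample is sub-Gaussian. What that counterexample lacks is a uniform modulus of continuity, for one noise density and one mechanism.

The Hölder ball serves only to estimate the numbers $\Gamma(\eta_k)$. If these are known, or if all noises share one law up to translation so that $\Gamma(\eta_k)=\Gamma(X_1)$, the corresponding value or estimate can replace the maximum in $r_n$. Rules (A) and (B) then work for measurable mechanisms.

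Our procedures establish what is possible and are not designed for efficiency. They search over all orders and use slowly decreasing thresholds. We have not determined optimal sample sizes for the learnable features.

## References

Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. Preprint.

Bühlmann, P., Peters, J., and Ernest, J. (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics* 42.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* 22.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Fan, J., Hu, T., Wu, Q., and Zhou, D.-X. (2016). Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis* 41.

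Gao, M., Ding, Y., and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.

Györfi, L. and Walk, H. (2012). Strongly consistent nonparametric tests of conditional independence. *Statistics & Probability Letters* 82.

Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *NIPS 21*.

Kelly, K. and Mayo-Wilson, C. (2010). Causal conclusions that flip repeatedly and their justification. *UAI*.

Kpotufe, S., Sgouritsa, E., Janzing, D., and Schölkopf, B. (2014). Consistency of causal inference under the additive noise model. *ICML*. arXiv:1312.5770.

Mooij, J., Peters, J., Janzing, D., Zscheischler, J., and Schölkopf, B. (2016). Distinguishing cause from effect using observational data: methods and benchmarks. *JMLR* 17.

Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49.

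Ni, Y. (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.

Nowzohour, C. and Bühlmann, P. (2016). Score-based causal learning in additive noise models. *Statistics* 50.

Peters, J., Mooij, J., Janzing, D., and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR* 15.

Robins, J., Scheines, R., Spirtes, P., and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Shimizu, S., Hoyer, P., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

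Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *UAI*.

## Appendix A. Omitted Proofs: Section 2

**Proof of Lemma 1.** (i) Shortcuts preserve ancestors, and repeated shortcuts lead to the transitive closure.

(ii) Both moves preserve roots and components. For the converse, we transform any graph into the one in which, within each component, every root points to every non-root and there are no other edges.

First pass to the transitive closure, so that each node has all its root ancestors as parents. While an edge between non-roots remains, choose one, $j\to k$, with $j$ earliest in a topological order. The parents of $j$ are all roots and are all parents of $k$. Deleting $j\to k$ is therefore the inverse of an inheritance. Eventually every edge starts at a root.

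If two non-roots $j,k$ now share a parent, apply an inheritance and delete $j\to k$ again. The net effect is to add $\mathrm{pa}(j)$ to $\mathrm{pa}(k)$. Repeat until nothing changes. By connectedness, each non-root then has every root of its component as a parent.

(iii) The graphs before and after an inheritance both have a node with two children. Conversely, let $j$ precede $k$ in a topological order and share a parent with it. Either the inheritance from $j$ to $k$ adds an edge, or deleting $j\to k$ is the inverse of an inheritance. ∎

## Appendix B. Omitted Proofs: Section 5.2

**Proof of Lemma 6.** (i) There are finitely many graphs, so it suffices to show that each $\mathrm{ANM}(H)$ is closed in total variation. Fix a topological order of $H$. Membership means that for each $k$, outside a null set, $\mu_{k|[k-1]}=\mu_{k|\mathrm{pa}(k)}$ and these laws are translates of one another.

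Let $P_m\in\mathrm{ANM}(H)$ with $\|P_m-P\|\le2^{-m}$. Their conditional laws satisfy
$$\mathbb E_P\|\mu^m_{k|S}-\mu_{k|S}\|\le2\|P_m-P\|,$$
and so converge $P$-almost surely. The exceptional null set of $P_m$ has $P$-measure at most $2^{-m}$, so almost every point avoids these sets for large $m$. The equality of conditional laws passes to the limit. So does the translation property, by continuity of $D$.

(ii) This is a case of the identifiability of nonlinear Gaussian models (Peters et al., 2014). We include a proof because our competing models are only measurable.

Suppose $P_0\in\mathrm{ANM}(H)$, and let $j$ be last in a topological order of $H$. The laws of $X_j$ given all other variables are then almost surely translates of one another. Suppose $j$ has a child in $G$, and let $k$ be its last child in a topological order of $G$. With the remaining coordinates fixed, the conditional log-density of $x=x_j$ given $x_k=y$ has the form
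$$\Lambda_y(x)=A(x)+yf(x)-B(y),$$
where $f$ is a section of $f_k$. By Fubini's theorem we can choose the remaining coordinates, and $y_1<y_2<y_3$, so that $f\not\equiv0$ and
$$\Lambda_{y_1}=\Lambda_{y_2}(\cdot-u),\qquad\Lambda_{y_3}=\Lambda_{y_2}(\cdot-v)$$
for some $u,v$. Here $u\ne0$ because $f$ is not constant.

Put $s=y_2-y_1$ and $t=y_3-y_2$. Up to constants, the differences of $\Lambda_{y_2}$ with steps $u$ and $v$ are $-sf$ and $tf$. Difference operators commute, so
$$(s+t)f(x)=s\,f(x-v)+t\,f(x-u).$$
If $x$ maximizes $|f|$, then so does $x-u$. Iterating contradicts compact support.

Thus $j$ has no child in $G$. Removing it and arguing by induction shows that the order is topological for $G$. Each $f_k$ must then be almost everywhere a function of the parents of $k$ in $H$. A nonzero continuous function with compact support depends on all its arguments, so $H\supseteq G$. ∎
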